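# Constant Capacity Suffices for Almost Linear Group Testing: Tight Bounds for Consistent Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Group Testing framework of Klonowski, Kowalski and Pająk, a feedback function reads at most $\alpha$ elements of the intersection of a query with the hidden set. When the intersection is larger, an adversary decides what is read. For constant $\alpha$, their bounds are essentially quadratic in the size $k$ of the hidden set. Their lower bound persists even when the two smallest elements of every intersection are reported.

We study *consistent* adversaries, whose choice does not change when an element they did not choose is removed. We show that under the most favorable consistent adversary, the query complexity of deterministic non-adaptive Group Testing is
$$k^{\,1+\Theta(\log\alpha/\alpha)}$$
for every fixed $\alpha\ge 2$ and every universe of size between $k^2$ and $2^{k^{o(1)}}$. Thus constant capacity suffices for $k^{1+\varepsilon}$ queries, and the capacity needed is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.

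The upper bound uses two feedback bits and one fixed ranking of the $\alpha$-element sets. The lower bound allows any number of bits and a different rule for every query. The same law holds for monotone encodings of sparse sets by DNFs of width $\alpha$, which lie between superimposed codes and the optimal monotone encodings of Alon and Hod.

## 1 Introduction

In Group Testing, an unknown set $K$ of at most $k$ elements lies in a universe $N$ of size $n$. We fix queries $Q_1,\dots,Q_m\subseteq N$ in advance, receive some information about each intersection $Q_i\cap K$, and must determine $K$ without error. If we learn only which intersections are empty, the number of queries is essentially quadratic in $k$ [6, 9], although $K$ can be described with $O(k\log n)$ bits.

Klonowski, Kowalski and Pająk [10] asked which properties of the feedback are responsible for this gap. Their framework has three components.

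- **Capacity** $\alpha$: the largest number of elements that the feedback function can read.
- **Expressiveness** $\beta$: the number of bits that it returns.
- **Adversary**: the mechanism that selects what is read when $|Q_i\cap K|>\alpha$.

They proved that $\Omega(k^2/(\alpha^2\log k))$ queries may be needed even if the adversary is honest, that is, always passes $\alpha$ elements of the true intersection. They also proved an $\Omega(\min\{n,k^2\})$ bound for the feedback that reports the two smallest elements. These results suggest that a feedback must depend on polynomially many hidden elements to improve polynomially on $k^2$. The effect of other adversaries was left as an open direction.

Reporting the two smallest elements is an instance of a simple mechanism: rank all $\alpha$-element sets once, and let the best set present in the query win. Does every ranking lead to quadratic complexity? If not, how close to linear can a ranking get?

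We answer both questions. A suitable ranking, with constant $\alpha$, brings the exponent arbitrarily close to $1$. No ranking reaches $1$, and the best possible distance from $1$ is of order $\log\alpha/\alpha$.

**Document structure.** Section 2 defines consistent adversaries and states the results. Section 3 discusses earlier work. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats monotone encodings, and Section 7 lists open directions.

## 2 Framework and our contribution

Let $N=\{1,\dots,n\}$ and $n\ge k\ge3$. As in [10], an *$(\alpha,\beta)$-feedback* is a function $\mathsf{Feed}$ from the subsets of $N$ with at most $\alpha$ elements to $\{0,1\}^\beta$. The answer to the $i$-th query is $\mathsf{Feed}(\mathsf{Adv}(Q_i\cap K,i))$.

Our adversaries are honest and deterministic, and they see only the intersection and the index of the query. Formally, $\mathsf{Adv}(X,i)=X$ if $|X|\le\alpha$, and otherwise $\mathsf{Adv}(X,i)$ is an $\alpha$-element subset of $X$.

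A sequence of queries *solves $(n,k)$-Group-Testing* if distinct sets of size at most $k$ give distinct sequences of answers. Its length is its *query complexity*.

**Definition 1.** An adversary is *consistent* if
$$\mathsf{Adv}(X,i)\subseteq X'\subseteq X\quad\Longrightarrow\quad \mathsf{Adv}(X',i)=\mathsf{Adv}(X,i).$$
It is *ranked* if there is one linear order on the $\alpha$-element subsets of $N$ such that, for all $i$ and all $|X|>\alpha$, the set $\mathsf{Adv}(X,i)$ is the first $\alpha$-element subset of $X$.

Every ranked adversary is consistent. Let $T(n,k,\alpha)$ be the smallest query complexity over all consistent adversaries and all feedbacks of capacity $\alpha$.

This minimum treats the overflow rule as a design choice, just like the feedback function. Some restriction on the rule is then necessary. Without one, we could query $N$ a total of $k$ times and have the $i$-th smallest element passed in query $i$. Consistency excludes such rules, because elements that are not passed cannot influence the choice by leaving.

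### 2.1 Technical results

Subscripts in $O_P(\cdot)$ and $\Omega_\alpha(\cdot)$ indicate what the hidden constants depend on.

**Upper bound.** For an integer $P\ge8$, put
$$r(P)=P+11+2(P+7)\lceil\log_2P\rceil .$$

**Theorem 1.** *Let $P\ge8$ and $\alpha\ge r(P)$. For all $n$ and $k$, there are a ranked adversary and an $(\alpha,2)$-feedback under which $(n,k)$-Group-Testing has a solution with query complexity*
$$O_P\!\left(k^{1+10/P}+(\log n)^{P(P+10)}\right).$$

The proof hashes the universe recursively. Every $x\in K$ reaches a bucket containing few hidden elements, while all sub-buckets containing $x$ have unusually many. Few elements of the bucket can share this property. A bounded number of sampled elements can therefore certify that $x$ is exceptional, which separates it from the rest. The certificate uses $O(P)$ elements at each of $O(\log P)$ scales.

**Lower bound.** The logarithmic factor in $r(P)$ is necessary.

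**Theorem 2.** *For every $\alpha\ge1$, every consistent adversary and every feedback of capacity $\alpha$, each solution to $(n,k)$-Group-Testing has query complexity*
$$\Omega_\alpha\!\left(\min\left\{n,\ k^{\,1+\ln(4\alpha)/(22\alpha)}\right\}\right).$$

The proof starts from a set that is too large, in which some elements are never passed. It thins this set in stages while keeping one such element. A harmonic sum over the stages produces the factor $\log\alpha$.

**The optimal exponent.** The two bounds match up to a constant factor in the distance of the exponent from $1$.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for every fixed $\alpha\ge2$, for $k^2\le n\le2^{k^{o(1)}}$ and all sufficiently large $k$,*
$$k^{\,1+c\log\alpha/\alpha}\ \le\ T(n,k,\alpha)\ \le\ k^{\,1+C\log\alpha/\alpha}.$$

*Proof.* The lower bound follows from Theorem 2. For $\alpha\ge r(8)$, apply Theorem 1 with the largest $P$ such that $r(P)\le\alpha$. This $P$ is $\Theta(\alpha/\log\alpha)$. For smaller $\alpha$, use the classical fact that $O(k^2\log n)$ emptiness tests solve the problem [4]. An honest adversary preserves emptiness. ∎

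| Treatment of an overloaded query | Upper bound | Lower bound |
|---|---|---|
| Worst honest adversary | $O(k^2\log n)$ | $\Omega(k^2/\log k)$ [10] |
| Return a fixed overflow symbol | $O(k^2\log n)$ | $\Omega(k^2)$ [11] |
| Pass the two smallest elements | $O(k^2\log n)$ | $\Omega(k^2)$ [10] |
| Pass the first element in a query-specific order | $O(k^2\log n)$ | $\Omega(k^2)$ [13] |
| Best ranked or consistent adversary | $k^{1+O(\log\alpha/\alpha)}$, Thm 1 | $k^{1+\Omega(\log\alpha/\alpha)}$, Thm 2 |

*Table 1. Query complexity for fixed capacity and $k^3\le n\le k^{O(1)}$. The first four upper bounds use only emptiness tests.*

## 3 Motivation, previous and related work

**Bounded capacity.** The closest work is [10], whose framework explicitly allows deterministic adversaries. Kowalski and Pająk [11] considered feedbacks that return a fixed value on intersections larger than $\alpha$. They proved a lower bound of $\Omega(\min\{k^2/\alpha^2,n/\alpha\})$, and they gave a solution with $(k^2/\alpha^2+k)\,\mathrm{polylog}\,n$ queries when the feedback is a capped count. For a single threshold $t$, De Marco et al. [5] obtained $O(k^2t^{-1/2}\log(n/k))$ queries. In all these results, a polynomial improvement over $k^2$ requires a capacity or threshold that is polynomial in $k$.

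**Priorities on a shared channel.** In cascaded group testing, introduced by Mirza, Karamchandani and Balachandran [13], each test orders its elements and reports the first hidden one. This is a consistent adversary with $\alpha=1$, and it needs $\Omega(k^2)$ non-adaptive tests. Recent work obtains fewer tests by allowing a small probability of error [12]. Theorem 1 keeps zero error and ranks sets of elements.

**Monotone encodings.** Moran, Naor and Segev [14] introduced monotone injective encodings of sparse sets for write-once storage. Alon and Hod [1] showed that their optimal length is $\Theta(k\log(n/k))$. These results do not bound the number of elements needed to switch on a bit. Section 6 determines the effect of such a bound.

**Other related results.** Consistent choice functions of bounded size are closely related to the violator spaces of Gärtner, Matoušek, Rüst and Škovroň [7]. The comparison of probabilities in Lemma 7 is a multi-stage version of the sampling technique of Clarkson and Shor [3]. Lemma 1 is a standard existence argument for list-recoverable codes, a notion from [8]. Union bounds over progressively smaller sets, as in our Lemma 3, also appear in the memoryless assignment scheme of Berger et al. [2].

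## 4 Upper bound

We first build tests whose outcomes are DNFs of bounded width. We then show that one ranking and one feedback function can evaluate enough of them.

### 4.1 A tree of buckets

Fix $P\ge8$ and put
$$J=\lceil\log_2P\rceil,\qquad s=2(P+7)J,\qquad \sigma=P+10,$$
so that $r(P)=\sigma+s+1$. Let $\gamma$ be the smallest integer with
$$\gamma\ge\max\{k^{1/P^2},\ 2r(P),\ 64\ln n\},$$
and define
$$\ell=\gamma^P,\qquad \kappa=\gamma^7\ell,\qquad M_d=\gamma^3\ell^{P-d}\quad(0\le d\le P-1).$$
Note that $\gamma\ge64$ and $k\le M_0$. A *scale* is a power of two in $\{1,\dots,P-1\}$. There are $J$ scales.

We use the Chernoff bound in the following form: a binomial variable with mean at least $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 1.** *For a scale $j$, let $G_j=2\gamma^{j+1}$ and $q_j=\gamma^{2j+2}\ell^j$. There is an indexed family $\mathcal H_j$ of $G_j$ maps $N\to[q_j]$ with the following property. However we mark at most $4\gamma^{j+1}\ell^j$ values for each map, fewer than $\kappa^j$ elements of $N$ receive a marked value under at least $\gamma$ of the maps.*

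*Proof.* Choose the maps independently and uniformly. For a fixed marking, a fixed element receives at least $\gamma$ marked values with probability at most
$$\binom{G_j}{\gamma}\left(4\gamma^{-j-1}\right)^\gamma\le(8e/\gamma)^\gamma\le e^{-\gamma}.$$
These events are independent for different elements.

Put $L=\kappa^j$. Since $G_jq_j=2\gamma^{3j+3}\ell^j\le L$, there are at most $2^L$ markings. The probability that some marking has $L$ such elements is at most $(2ne^{-\gamma})^L<1$. ∎

Fix these families and define a tree. Each node is labelled by a *bucket* $B\subseteq N$ and a *depth* $d\le P-1$. The root is $(N,0)$. A scale $j$ is *admissible* at depth $d$ if $d+j\le P-1$. The node $(B,d)$ has a child
$$\bigl(B\cap h^{-1}(v),\ d+j\bigr)$$
for each admissible $j$, each $h\in\mathcal H_j$ and each $v\in[q_j]$. Thus an edge may increase the depth by more than one, and the leaves are the nodes of depth $P-1$.

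There are at most $2^d$ ways to write $d$ as an ordered sum of scales, and $G_jq_j\le\kappa^j$. Hence there are at most $(2\kappa)^d$ nodes of depth $d$.

### 4.2 Filters

A *random filter* at a non-leaf node $(B,d)$ consists of the following independent choices.

- A set $T\subseteq B$, containing each element independently with probability $1/(8\kappa)$.
- For each admissible scale $j$, a list of $2(P+7)$ *checks*. A check is a pair $(h,S)$. Here $h$ is uniform in $\mathcal H_j$, and $S$ contains each element of $B$ independently with probability $p_j=\gamma/M_{d+j}$.

There are at most $s$ checks. The *query* of the filter is the union of $T$ and all the sets $S$.

Given $Y\subseteq N$, an element $z$ *passes* the check $(h,S)$ if some $y\in Y\cap S$ has $h(y)=h(z)$. It is *supported by $Y$* if it passes all checks. The filter *fires on $Y$* if some $z\in Y\cap T$ is supported by $Y$.

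Firing is monotone in $Y$ and depends only on the intersection of $Y$ with the query. If the filter fires on $Y$, it also fires on a subset of $Y$ with at most $s+1$ elements.

**Definition 2.** A *filter task* at a non-leaf node $(B,d)$ is a triple $(x,U_1,U_2)$ with $U_1,U_2\subseteq B$ such that:

1. $x\in U_1\setminus U_2$, $|U_1|\le M_d$ and $|U_2|\le2M_d$;
2. every child $(B',d')$ with $x\in B'$ satisfies $|U_1\cap B'|>M_{d'}$.

A filter with query $Q$ *solves* the task if it fires on $U_1$, does not fire on $U_2$, and $|Q\cap U_1|\ge\sigma$.

**Lemma 2.** *A random filter solves a fixed filter task with probability at least $1/(32\kappa)$.*

*Proof.* *The element $x$ is supported.* Consider a check $(h,S)$ and condition on $h$. By condition 2, the number of $y\in U_1\cap S$ with $h(y)=h(x)$ is binomial with mean at least $\gamma$. Let $\mathcal A$ be the event that this number is at least $\gamma/2$ for every check. Then
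$$\Pr[\mathcal A]\ge1-se^{-\gamma/8}\ge\tfrac12,$$
because $s\le\gamma$ and $\gamma\ge64$. On $\mathcal A$, the element $x$ is supported by $U_1$, and $|Q\cap U_1|\ge\gamma/2\ge\sigma$.

*Few elements of $U_2$ are supported.* Fix an admissible scale $j$. For $h\in\mathcal H_j$, mark the values $v$ such that
$$p_j\,|U_2\cap h^{-1}(v)|>\frac1{2\gamma^j}.$$
For each map, the number of marked values is at most $2\gamma^jp_j|U_2|\le4\gamma^{j+1}\ell^j$. Let $E_j$ be the set of elements of $U_2$ that receive a marked value under at least $\gamma$ maps. Lemma 1 gives $|E_j|\le\kappa^j$.

Given $U_2$, an element $z\in U_2\setminus E_j$ passes one check of scale $j$ with probability at most
$$\frac{\gamma}{G_j}+\frac1{2\gamma^j}=\gamma^{-j}.$$
It therefore passes all checks of this scale with probability at most $\gamma^{-2j(P+7)}=\kappa^{-2j}$.

Let $j^*$ be the largest admissible scale, and put $E_{2j^*}=U_2$. Since $P-d\le2j^*$, we have
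$$|E_{2j^*}|\le2\gamma^3\ell^{P-d}\le\kappa^{2j^*}.$$
Every element of $U_2$ lies in $E_1$ or in $E_{2j}\setminus E_j$ for some admissible $j$. So the expected number of elements of $U_2$ supported by $U_2$ is at most
$$\kappa+\sum_j\kappa^{2j}\kappa^{-2j}\le\kappa+J\le2\kappa .$$
The set $T$ is independent of the checks. Hence the filter fires on $U_2$ with probability at most $2\kappa/(8\kappa)=1/4$.

*Conclusion.* With probability at least $1/4$, the event $\mathcal A$ holds and the filter does not fire on $U_2$. Since $x\notin U_2$, this is independent of the event $x\in T$, which has probability $1/(8\kappa)$. When both occur, the task is solved. ∎

### 4.3 The query sequence

We also need emptiness tests. A *random plain query* at $(B,d)$ contains each element of $B$ independently with probability $1/(4M_d)$.

A *plain task* at $(B,d)$ is a pair $(V,U)$ of disjoint subsets of $B$ such that $|U|\le2M_d$ and one of the following holds:

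- $|V|=M_d$;
- $|V|=1$ and $d=P-1$.

A query *solves* this task if it meets $V$ and misses $U$.

A random plain query misses $U$ with probability at least $1/2$. Independently, it meets $V$ with probability at least $1-e^{-1/4}$ in the first case, and $1/(4\gamma^3\ell)$ in the second. So it solves a fixed plain task with probability at least $1/\kappa$.

Put $R_d=\kappa\gamma^9M_d$. Independently draw $R_d$ plain queries at every node of depth $d$, and $R_d$ filters at every non-leaf node of depth $d$. The sequence consists of all plain queries and all filter queries. Its length satisfies
$$
m\le2\sum_{d=0}^{P-1}(2\kappa)^dR_d
=2\gamma^{19}\ell^{P+1}\sum_{d=0}^{P-1}(2\gamma^7)^d
\le2^{P+1}\gamma^{7P+12}\ell^{P+1}\le\ell^{P+10}. \tag{1}
$$
The last step uses $P\ge8$ and $\gamma\ge64$.

**Lemma 3.** *The plain queries and filters can be chosen so that:*

*(a) every plain task is solved by a plain query at its node;*

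*(b) every filter task at depth $d$ is solved by at least $\gamma^8M_d$ filters at its node;*

*(c) every $\sigma$-element set is contained in the queries of fewer than $\gamma^2$ filters.*

*Proof.* A node of depth $d$ has at most $(n+2)(n+1)^{3M_d}\le e^{\gamma M_d/8}$ tasks. The number of nodes is at most $\ell^{P+10}\le e^{\gamma^3}$, and $M_d\ge\gamma^3$. Writing $d$ for the depth of a task, we obtain
$$\sum_{\text{tasks}}e^{-\gamma M_d}\le e^{\gamma^3-7\gamma^4/8}<\tfrac14. \tag{2}$$

A fixed plain task remains unsolved with probability at most $e^{-R_d/\kappa}\le e^{-\gamma M_d}$.

By Lemma 2, the expected number of filters solving a fixed filter task is at least $\gamma^9M_d/32\ge2\gamma^8M_d$. By the Chernoff bound, fewer than $\gamma^8M_d$ solve it with probability at most $e^{-\gamma M_d}$. By (2), properties (a) and (b) hold with probability greater than $3/4$.

For (c), each element belongs to a given filter query with probability at most
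$$\frac1{8\kappa}+\frac{s\gamma}{M_{P-1}}\le\frac1\ell .$$
These events are independent over elements and filters. By (1), the expected number of filter queries containing a fixed $\sigma$-element set is at most $m\ell^{-\sigma}\le1$. So this number is at least $\gamma^2$ with probability at most $1/(\gamma^2)!\le e^{-\gamma^2}$. Finally, $n^\sigma e^{-\gamma^2}<1/4$. ∎

Fix such a choice.

**Lemma 4.** *Let $K_1\neq K_2$ be sets of size at most $k$. After exchanging their names if necessary, at least one of the following holds:*

*(i) some plain query meets exactly one of $K_1,K_2$;*

*(ii) for some node $(B,d)$ and some $x$, the triple $(x,K_1\cap B,K_2\cap B)$ is a filter task.*

*Proof.* Name the sets so that there is an $x\in K_1\setminus K_2$. Among the nodes $(B,d)$ with $x\in B$ and $|K_1\cap B|\le M_d$, choose one of maximum depth. The root is such a node, so the choice is possible. Put $U_i=K_i\cap B$, and recall that all queries at this node are subsets of $B$.

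- If $|U_2|>2M_d$, choose $V\subseteq U_2\setminus U_1$ of size $M_d$. Then $(V,U_1)$ is a plain task, and Lemma 3(a) gives (i).
- If $|U_2|\le2M_d$ and the node is a leaf, then $(\{x\},U_2)$ is a plain task, and again (i) holds.
- Otherwise $(x,U_1,U_2)$ is a filter task. Its second condition follows from the maximality of $d$. ∎

### 4.4 One ranking and two feedback bits

The feedback function is not told which query it is answering. Neither is a ranked adversary. We let a few elements of the intersection identify the filter to evaluate.

For $|X|\ge\sigma$, let $\mathrm{seed}(X)$ be the set of the $\sigma$ smallest elements of $X$. A *naming* $\nu$ assigns to each $\sigma$-element set a filter whose query contains it, provided there is one. For every $X\subseteq N$, define $f(X)=(f_1(X),f_2(X))$ as follows.

- $f_1(X)=1$ if and only if $X\neq\emptyset$.
- $f_2(X)=1$ if and only if $|X|\ge\sigma$, the filter $\nu(\mathrm{seed}(X))$ is defined, and it fires on $X$.

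**Lemma 5.** *There is a naming such that every filter task $(x,U_1,U_2)$ has a filter at its node whose query $Q$ satisfies $f_2(Q\cap U_1)=1$ and $f_2(Q\cap U_2)=0$.*

*Proof.* For each $\sigma$-element set, choose $\nu$ uniformly among the eligible filters, independently of all other choices. Fix a filter task at depth $d$.

For a filter $\varphi$ that solves the task and has query $Q$, let
$$\Sigma_\varphi=\{\mathrm{seed}(Q\cap U_i):\ i\in\{1,2\},\ |Q\cap U_i|\ge\sigma\}.$$
This family has one or two members, each contained in $Q$. If $\nu$ maps all its members to $\varphi$, then $Q$ has the required property. By Lemma 3(c), this happens with probability at least $\gamma^{-4}$.

Each $\sigma$-element set belongs to fewer than $\gamma^2$ of the families $\Sigma_\varphi$. Using Lemma 3(b), we can thus greedily select at least $\gamma^6M_d/2$ filters whose families have no member in common. The corresponding events are independent. They all fail with probability at most $e^{-\gamma^2M_d/2}\le e^{-\gamma M_d}$. Now apply (2). ∎

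*Proof of Theorem 1.* Fix a naming from Lemma 5. By Lemmas 4 and 5, any two distinct sets $K_1,K_2$ of size at most $k$ satisfy $f(Q\cap K_1)\ne f(Q\cap K_2)$ for some query $Q$.

Let $\mathsf{Feed}$ be the restriction of $f$ to sets of size at most $\alpha$. Rank the $\alpha$-element sets lexicographically by their seeds. Among sets with the same seed, put those with $f_2=1$ first. Break the remaining ties in any fixed way.

We claim that for $|X|>\alpha$, the first $\alpha$-element subset $Y$ of $X$ satisfies $f(Y)=f(X)$. Both sets are nonempty. The set $\mathrm{seed}(X)$ is the lexicographically first $\sigma$-element subset of $X$, and it is the seed of every subset of $X$ that contains it. Hence $\mathrm{seed}(Y)=\mathrm{seed}(X)$. There are two cases.

- If $f_2(X)=0$, then $f_2(Y)=0$, because firing is monotone.
- If $f_2(X)=1$, the named filter fires on at most $s+1$ elements of $X$. Since $\alpha\ge\sigma+s+1$, some $\alpha$-element subset of $X$ contains these elements and the seed. The ranking then forces $f_2(Y)=1$.

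Thus the answer to each query $Q$ is $f(Q\cap K)$, and the sequence solves $(n,k)$-Group-Testing. By (1), its length is at most
$$\gamma^{P(P+10)}=O_P\!\left(k^{1+10/P}+(\log n)^{P(P+10)}\right).\qquad∎$$

**Decoding with full feedback.** Suppose the feedback returns the passed set itself. Then $K$ is simply the union of the answers. Indeed, if some $x\in K$ were never passed, consistency would give $K$ and $K\setminus\{x\}$ the same answers.

## 5 Lower bound

Call a map $W:2^N\to2^N$ an *$\alpha$-choice* if, for all $Y,Y'\subseteq N$,
$$W(Y)\subseteq Y,\qquad |W(Y)|\le\alpha,\qquad W(Y)\subseteq Y'\subseteq Y\ \Rightarrow\ W(Y')=W(Y).$$
Given $\alpha$-choices $W_1,\dots,W_m$, an element $x\in K$ is *concealed in $K$* if it belongs to none of the sets $W_j(K)$. In that case $W_j(K\setminus\{x\})=W_j(K)$ for every $j$.

For a consistent adversary, the maps $W_j(Y)=\mathsf{Adv}(Q_j\cap Y,j)$ are $\alpha$-choices. Theorem 2 therefore follows from the next proposition.

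**Proposition 1.** *If no element is concealed in any set of size at most $k$, then*
$$m=\Omega_\alpha\!\left(\min\left\{n,\ k^{1+\ln(4\alpha)/(22\alpha)}\right\}\right).$$

Throughout this section, put
$$a=\lceil\sqrt\alpha\,\rceil,\qquad b=\frac{4\alpha}{\ln(4\alpha)}.$$

### 5.1 A harmonic inequality

**Lemma 6.** *For any list $t_1,t_2,\dots$ of at most $\alpha$ positive integers, there is $v\in\{1,\dots,a\}$ such that*
$$\sum_{i:\,t_i\le v}t_i\le bv .$$

*Proof.* Suppose that the inequality fails for every $v$. Multiply by $1/(v(v+1))$ and sum over $v$. Since $\sum_{v\ge t}1/(v(v+1))=1/t$, we get
$$\alpha\ \ge\ \sum_{v=1}^a\frac1{v(v+1)}\sum_{i:\,t_i\le v}t_i\ >\ b\sum_{v=1}^a\frac1{v+1}.$$
On the other hand,
$$\sum_{v=1}^a\frac1{v+1}\ge\ln\left(1+\frac{\sqrt\alpha}2\right)\ge\frac14\ln(4\alpha)=\frac\alpha b,$$
where the second inequality is the AM–GM inequality. This is a contradiction. ∎

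### 5.2 Thinning a set with concealed elements

Assume the hypothesis of Proposition 1. Every $k$-element set is covered by its $m$ choices, so $\alpha m\ge k$. Put
$$u=\lfloor k/3\rfloor,\qquad D=\frac{\alpha m}{u}\ge1,\qquad \Delta=2D^{1/a},\qquad \Gamma=\left\lceil2a\alpha D\Delta^{2b}\right\rceil .$$
We will derive a contradiction from the two assumptions
$$n\ge\alpha m+u\qquad\text{and}\qquad\Gamma^{2a}\le u. \tag{3}$$

Let $A=\bigcup_jW_j(N)$, so that $|A|\le\alpha m$. By (3), there is a set $C\subseteq N\setminus A$ with exactly $\Gamma^{2a}$ elements. We define two independent decreasing random sequences.

- **Candidates.** Let $C_{-a}=C$. For $-a\le i<a$, let $C_{i+1}$ be a uniformly random subset of $C_i$ of size $|C_i|/\Gamma$. Thus $C_a$ is a singleton.
- **Pool.** Let $Z_i=A$ for $i\le0$. For $0\le i<a$, form $Z_{i+1}$ by keeping each element of $Z_i$ independently with probability $1/\Delta$.

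We also maintain an increasing sequence of *frozen* sets, with $F_i=C$ for $i\le0$, and we write $K_i=F_i\cup Z_i$.

For $0\le i<a$, a *threat at step $i$* is a pair $(j,Y)$ such that
$$Y\subseteq K_i,\qquad Y\cap C_{i+1}\ne\emptyset,\qquad W_j(F_i\cup Z_{i+1}\cup Y)=Y.$$
We obtain $F_{i+1}$ by adding to $F_i$ the set $W_j(K_i)$ for every $j$ that occurs in a threat at step $i$.

By construction, $K_{i+1}\subseteq K_i$. Also, $F_i$ is determined by the candidates and pools with indices at most $i$.

**Claim.** *For $0\le i\le a$, every element of $C_i$ is concealed in $K_i$.*

*Proof.* Since $W_j(N)\subseteq K_0$, we have $W_j(K_0)=W_j(N)\subseteq A$. This proves the case $i=0$.

Suppose the claim holds for $i$, and fix $j$. If $j$ occurs in a threat at step $i$, then $W_j(K_i)\subseteq K_{i+1}\subseteq K_i$. Hence $W_j(K_{i+1})=W_j(K_i)$, which misses $C_i\supseteq C_{i+1}$.

Otherwise, put $Y=W_j(K_{i+1})$. Then $Y\subseteq K_i$, and
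$$Y\subseteq F_i\cup Z_{i+1}\cup Y\subseteq K_{i+1}.$$
Therefore $W_j(F_i\cup Z_{i+1}\cup Y)=Y$. Since $(j,Y)$ is not a threat, $Y$ misses $C_{i+1}$. ∎

It remains to show that $K_a$ can be small.

**Lemma 7.** *For each $0\le i<a$, the expected number of threats at step $i$ is at most $2\alpha m\Delta^{2b}/\Gamma$.*

*Proof.* For $y\in A$, let its *age* $t(y)$ be the smallest $t\ge1$ such that $y\in Z_{i+1-t}$.

*Assigning a stage to each threat.* Let $(j,Y)$ be a threat. Apply Lemma 6 to the ages of the elements of $Y\cap A$. Let $v$ be the resulting integer, and put $g=i+1-v$, so that $-a<g\le i$.

We have $Y\subseteq K_i\subseteq K_g=F_g\cup Z_g$. Hence every element of $Y\setminus F_g$ belongs to $Z_g$ and has age at most $v$. Also, $F_g\subseteq F_i$. It follows that $Y\subseteq K_g$ and that the following three events hold:

1. $\sum_{y\in Y\setminus F_g}t(y)\le bv$;
2. $W_j(F_g\cup Z_{i+1}\cup Y)=Y$;
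3. $Y\cap C_{i+1}\ne\emptyset$.

*Counting pairs for a fixed stage.* Fix $v\in\{1,\dots,a\}$ and an index $j$. Condition on all candidates and pools with indices at most $g=i+1-v$. This fixes $F_g$ and $K_g$. All probabilities below are conditional on this information.

Fix $Y\subseteq K_g$ with $|Y|\le\alpha$, and write $Y^\circ=Y\setminus F_g\subseteq Z_g$. Event 1 depends only on the remaining pool choices for the elements of $Y^\circ$. Event 2 depends only on the pool choices for elements outside $Y$. Event 3 depends only on the candidates. The three events are therefore independent.

The set $C_{i+1}$ is a uniformly random subset of $C_g$ of relative size $\Gamma^{-v}$. So event 3 has probability at most $\alpha\Gamma^{-v}$.

For $y\in Z_g$ and every $t\ge1$,
$$\Pr[t(y)=t]\le\Delta^t\Pr[y\in Z_{i+1}].$$
Indeed, the left side is zero unless $t\le\min\{v,i+1\}$, and in that range the right side equals $\Pr[y\in Z_{i+1-t}]$. Summing over vectors $(t_y)_{y\in Y^\circ}$ of positive integers gives
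$$
\begin{aligned}
\Pr[\text{event 1}]
&\le\Pr[Y^\circ\subseteq Z_{i+1}]\sum_{(t_y):\ \sum t_y\le bv}\Delta^{\sum t_y}\\
&\le\Pr[Y^\circ\subseteq Z_{i+1}]\ \Delta^{2bv}\Bigl(\sum_{t\ge1}\Delta^{-t}\Bigr)^{|Y^\circ|}\\
&\le\Delta^{2bv}\Pr[Y^\circ\subseteq Z_{i+1}],
\end{aligned}
$$
because $\Delta\ge2$.

The event $Y^\circ\subseteq Z_{i+1}$ is also independent of event 2. Together, these two events imply $W_j(F_g\cup Z_{i+1})=Y$. Consequently, the probability that events 1–3 all hold is at most
$$\alpha\left(\Delta^{2b}/\Gamma\right)^v\ \Pr\bigl[W_j(F_g\cup Z_{i+1})=Y\bigr].$$

The last probabilities sum to at most $1$ over $Y$. Now remove the conditioning and sum over $j$ and $v$. Since $\Delta^{2b}/\Gamma\le1/2$, the expected number of threats is at most
$$\alpha m\sum_{v\ge1}\left(\Delta^{2b}/\Gamma\right)^v\le2\alpha m\Delta^{2b}/\Gamma.\qquad∎$$

*Proof of Proposition 1.* Assume (3). Each threat adds at most $\alpha$ frozen elements. By Lemma 7 and the definition of $\Gamma$,
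$$\mathbb E|F_a\setminus C|\le\frac{2a\alpha^2m\Delta^{2b}}{\Gamma}=u\cdot\frac{2a\alpha D\Delta^{2b}}{\Gamma}\le u .$$
Moreover, $|C|\le u$ and $\mathbb E|Z_a|\le\alpha m/\Delta^a\le u$. Hence some outcome has $|K_a|\le3u\le k$. By the Claim, the element of $C_a$ is concealed in $K_a$, contrary to the hypothesis.

So one of the assumptions in (3) fails. If the first fails, then $m>(n-u)/\alpha\ge2n/(3\alpha)$.

If the second fails, then
$$u<\Gamma^{2a}\le\left(4a\alpha\,4^b\,D^{1+2b/a}\right)^{2a}=O_\alpha\!\left(D^{2a+4b}\right).$$
Since $a\le2\sqrt\alpha$ and $\ln(4\alpha)\le\frac32\sqrt\alpha$, we have $2a+4b\le22\alpha/\ln(4\alpha)$. Therefore
$$m=\frac{Du}{\alpha}=\Omega_\alpha\!\left(k^{1+\ln(4\alpha)/(22\alpha)}\right).$$
This proves Proposition 1 and Theorem 2. ∎

## 6 Monotone encodings of bounded width

The result can also be stated without adversaries. An *$(n,k)$-monotone encoding of length $m$* is a monotone injective map from the subsets of $N$ of size at most $k$ to $\{0,1\}^m$ [1, 14]. We say that it has *width* at most $w$ if each output bit is an OR of ANDs of at most $w$ conditions of the form "$y\in K$".

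Width $1$ is classical non-adaptive Group Testing, where the length is essentially quadratic in $k$. With unrestricted width, the optimal length is $\Theta(k\log(n/k))$ [1].

**Corollary 2.** *For every fixed $w\ge2$ and $k^2\le n\le2^{k^{o(1)}}$, the minimum length of an $(n,k)$-monotone encoding of width at most $w$ is $k^{1+\Theta(\log w/w)}$ as $k\to\infty$. The constants in $\Theta(\cdot)$ are absolute.*

*Proof.* For the upper bound, take the construction of Section 4.3. Use one bit for each plain query, recording whether it meets $K$. Use one bit for each filter, recording whether it fires on $K$. Every bit has width at most $s+1\le r(P)$. Lemmas 3(b) and 4 show that the encoding is injective, and (1) bounds its length. Choose $P$ as in Corollary 1. For $w<r(8)$, use emptiness tests as before.

For the lower bound, discard constant bits and order the terms of each remaining DNF. Let $W_j(Y)$ be the first term of the $j$-th DNF that is contained in $Y$, or $\emptyset$ if there is none. This is a $w$-choice, and it determines the $j$-th bit. Injectivity implies that no element is concealed in a set of size at most $k$. Now apply Proposition 1. ∎

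## 7 Discussion of results and open directions

**Exact exponents.** We have determined the order of the distance between the optimal exponent and $1$, but not its leading constant. Theorem 1 becomes subquadratic at $P=11$, that is, at capacity $166$. We have not optimized this value. It would be interesting to find the smallest capacity at which one fixed ranking gives exponent below $2$.

**Dependence on the universe.** The second term in Theorem 1 is negligible when $n\le2^{k^{o(1)}}$. For arbitrary $n$, we do not know whether capacity $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices for $O_\varepsilon(k^{1+\varepsilon}\log n)$ queries.

**Growing capacity.** The bound (1) does not require $P$ to be constant. For $n=k^{O(1)}$, take $P=\Theta(\sqrt{\log k/\log\log k})$. This gives $k\cdot2^{O(\sqrt{\log k\log\log k})}$ queries with capacity $O(\sqrt{\log k\log\log k})$. Can polylogarithmic capacity give $k\,\mathrm{polylog}\,n$ queries under a consistent adversary?

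**Explicit constructions.** Our hash families, filters and naming are obtained by the probabilistic method. An explicit ranking with a short description remains to be found. Efficient decoding from the two-bit feedback is also open.
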